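# Combinatorial Multi-armed Bandit with Probabilistically Triggered Arms: A Short Proof of Bounded Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sarıtaç and Tekin (2017) showed that Combinatorial UCB with any exploration rate $\kappa\ge0$ (CUCB-$\kappa$) and Combinatorial Thompson Sampling (CTS) have bounded regret when every action triggers every arm with probability at least $p^*>0$. We give one short proof for all of these algorithms. The probability of misestimating an arm is controlled by a single exponential whose expectation shrinks by a fixed factor in every epoch, and the only concentration tool is Hoeffding's lemma. We recover the original bounded regret theorems with their explicit constants. Our bounds are also logarithmic rather than linear in the number of arms, and they have no term of order $(p^*)^{-4}$.

**Keywords:** combinatorial bandits, probabilistic triggering, bounded regret, Thompson sampling.

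## 1 Introduction

In a combinatorial multi-armed bandit (CMAB) with probabilistically triggered arms, each action reveals the states of a random set of arms. If all arm triggering probabilities (ATPs) are positive, the learner keeps receiving information about every arm, whatever it does. Sarıtaç and Tekin (2017), cited below as [ST], proved that the regrets of CUCB-$\kappa$ and CTS are then bounded uniformly in the horizon.

Their proof has two stages. The first shows that, after an initial period, every arm has probably been observed linearly often. The second conditions on the number of observations, and estimates the sample mean, the UCB inflation term and the posterior sample separately.

We show that the first stage and the conditioning can both be dropped. Consider the exponential that appears in the Chernoff bound for an arm. It stays fixed when the arm is not triggered, and it shrinks in expectation when the arm is triggered. Since triggering has probability at least $p^*$, it shrinks in expectation in *every* epoch. The inflation term and posterior sampling add the same amount to the exponent per observation, so one computation handles both.

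This paper contributes the following:

- One tail bound for CUCB-$\kappa$ and CTS, valid from the first epoch (Theorem 1).
- Bounded regret, obtained by summing that bound (Theorem 2), and a check that this implies Theorems 3 and 6 of [ST] with their constants (Theorem 3).
- Gap-independent bounds for CUCB-0 and CTS, obtained by one integration (Theorem 4).

Section 2 reviews earlier work. Sections 3 and 4 fix the model and the algorithms, Section 5 states the results, and Section 6 concludes. The Appendix contains the proofs.

## 2 Related Work

The model is due to Chen et al. (2016) and Wang and Chen (2017), who prove logarithmic regret without assuming positive ATPs. The closest work to ours is [ST]. We keep its reduction from regret to estimation error, which we reprove as Lemma 1. Our Theorem 1 replaces the probabilistic part of that paper: its Theorems 1, 2 and 5 and their supporting lemmas, including two estimates of roots of exponential-linear equations.

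Hüyük and Tekin (2020) improve the dependence on $p^*$ for CTS, assuming an exact oracle, independent arms and Lipschitz rewards. Degenne et al. (2018) prove bounded regret for classical bandits with free side observations. Their bounds are logarithmic in the inverse rate of these observations, in a model where the played arm is always observed. Neither result covers the full setting of [ST]. Table 1 compares the CMAB results.

**Table 1.** Bounded regret under positive ATPs, as $p^*\to0$ with the other parameters fixed.

| | This paper | [ST] | Hüyük and Tekin (2020) |
|---|---|---|---|
| Oracle | approximate | approximate | exact |
| CUCB-0 | $O(1/p^*)$ | $O((p^*)^{-4})$ | not treated |
| CUCB-$\kappa$, $\kappa>0$ | $O(\frac1{p^*}\log\frac1{p^*})$ | $O((p^*)^{-4})$ | not treated |
| CTS | $O(1/p^*)$ | $O((p^*)^{-4})$ | $O(\frac1{p^*}\log\frac1{p^*})$ |

Our tools are standard. Exponential supermartingales for adaptively sampled arms appear, for example, in Combes and Proutiere (2014, Lemma 4.3). Replacing a square-root boundary by a tangent line is a familiar step in such arguments. The link between Beta and binomial tails is used for Thompson sampling by Agrawal and Goyal (2012) and Kaufmann et al. (2012), and also in [ST]. The simplification here comes from including the triggering event in the one-step estimate.

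## 3 Problem Formulation

There are $m$ arms and a finite action set $\mathcal S$. In epoch $t$, the learner chooses $S_t\in\mathcal S$. A state vector $\boldsymbol X^{(t)}\in[0,1]^m$ is drawn afresh from a distribution $D$ with mean $\boldsymbol\mu$, and its coordinates may be dependent. A set of arms $\tau_t$ is then drawn from $D^{\rm trig}(S_t,\boldsymbol X^{(t)})$, and the learner sees $X_i^{(t)}$ for $i\in\tau_t$. We write $\mathcal F_t$ for the history through epoch $t$.

For every action $S$ and arm $i$, with $\boldsymbol X\sim D$ and $\tau\sim D^{\rm trig}(S,\boldsymbol X)$, we assume

$$\Pr(i\in\tau)\ge p^*>0,\qquad \mathbb E[X_i\mid i\in\tau]=\mu_i. \tag{1}$$

The second condition says that observations are unbiased. It is explicit in Wang and Chen (2017), and is used implicitly in Lemma 4 of [ST]. The remark below shows that it cannot be omitted.

The expected reward of $S$ is $r_{\boldsymbol\mu}(S)\ge0$. An optimal action $S^*$ has expected reward $r^*$. The learner has an $(\alpha,\beta)$-approximation oracle, where $\alpha,\beta\in(0,1]$. On input $\boldsymbol\theta\in[0,1]^m$, each call returns, with probability at least $\beta$, an action $S$ with $r_{\boldsymbol\theta}(S)\ge\alpha\max_{S'}r_{\boldsymbol\theta}(S')$. The regret is

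$$\mathrm{Reg}(T):=T\alpha\beta r^*-\mathbb E\sum_{t=1}^T r_{\boldsymbol\mu}(S_t).$$

**Assumption 1** (bounded smoothness; Chen et al. 2016). There is a continuous, strictly increasing $f$ with $f(0)=0$ such that $|r_{\boldsymbol\theta}(S)-r_{\boldsymbol\theta'}(S)|\le f(\|\boldsymbol\theta-\boldsymbol\theta'\|_\infty)$ for all $S,\boldsymbol\theta,\boldsymbol\theta'$.

The monotonicity assumption of [ST] will not be needed.

*Remark.* Take one Bernoulli$(1/2)$ arm that is triggered with probability $1$ in state $1$ and with probability $1/2$ in state $0$. Let two actions pay $X_1$ and $0.6$, and let the oracle be exact. For each algorithm below, the estimate tends to $2/3$ in probability. The inferior action is therefore chosen with probability tending to one, and the regret is linear.

## 4 Learning Algorithms

Each algorithm obtains $S_t$ by passing a vector $\boldsymbol\theta^t\in[0,1]^m$ to the oracle. Let $N_{i,t}$ be the number of observations of arm $i$ in epochs $1,\dots,t$, and let $s_{i,t}$ be their sum.

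### 4.1 CUCB-$\kappa$

An arm that has not yet been observed has estimate $1$. Otherwise, as in Algorithm 1 of [ST],

$$\theta_i^{t+1}=\min\left\{\frac{s_{i,t}}{N_{i,t}}+\kappa\sqrt{\frac{3\ln t}{2N_{i,t}}},\ 1\right\}.$$

The case $\kappa=0$ is the greedy algorithm.

### 4.2 CTS

As in [ST], the states are Bernoulli for this algorithm. Given $\mathcal F_t$, it draws

$$\theta_i^{t+1}\sim\mathrm{Beta}(s_{i,t}+1,\ N_{i,t}-s_{i,t}+1).$$

The usual extension to states in $[0,1]$ replaces each observation $X$ by a Bernoulli$(X)$ trial. This preserves (1), so our results cover it too.

## 5 Regret Analysis

Let $\Delta_t:=\|\boldsymbol\theta^t-\boldsymbol\mu\|_\infty$. The algorithms enter the analysis through two numbers:

$$(v,b):=\begin{cases}(1,0)&\text{for CUCB-0},\\ (2,0)&\text{for CTS},\\ (2,3\kappa^2)&\text{for CUCB-}\kappa,\ \kappa>0.\end{cases}$$

For $\delta>0$, put

$$L:=\frac1{p^*}\Big(1+\frac{v}{2\delta^2}\Big),\qquad \ell:=1+\ln(2m).$$

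All the regret bounds follow from one estimate.

**Theorem 1.** *For all $\delta>0$ and all integers $t\ge1$,*

$$\Pr(\Delta_{t+1}\ge\delta)\le 2m\,t^{b}e^{-t/L}.$$

Call $S$ *bad* if its gap $\alpha r^*-r_{\boldsymbol\mu}(S)$ is positive. Let $\nabla_{\min}$ and $\nabla_{\max}$ be the smallest and largest gaps of bad actions. We assume that a bad action exists, since otherwise the regret is at most zero.

### 5.1 Bounded Regret for CUCB-$\kappa$ and CTS

Write $\ln^+x:=\max\{\ln x,0\}$.

**Theorem 2.** *Let $\delta>0$ satisfy $2f(\delta)\le\nabla_{\min}$. Then $\mathrm{Reg}(T)\le\nabla_{\max}B$ for all $T\ge1$, where*

$$B:=\begin{cases}1+\ell L&\text{for CUCB-0 and CTS},\\ 1+2\ell L+6\kappa^2L\,\ln^+(6\kappa^2L/e)&\text{for CUCB-}\kappa,\ \kappa>0.\end{cases}$$

This implies the original bounds for all values of the parameters.

**Theorem 3** (Theorems 3 and 6 of [ST]). *Let $\delta:=f^{-1}(\nabla_{\min}/2)$. For any $\eta\in(0,1)$, put*

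$$c:=\frac1{(p^*(1-\eta))^2},\quad c_0:=\frac{6\kappa^2}{\delta^2\eta p^*},\quad t':=\frac{4c^2}{e^2},\quad t_1:=\max\Big\{t',\frac{4c_0^2}{e^2}\Big\}.$$

*Then, for all $T\ge1$, the ratio $\mathrm{Reg}(T)/\nabla_{\max}$ is at most*

$$\begin{aligned}
&\lceil t'\rceil+\frac{m\pi^2}3\Big(1+\frac1{2\delta^2}\Big)+2m\Big(1+\frac1{2\delta^2\eta p^*}\Big)&&\text{for CUCB-0},\\
&\lceil t'\rceil+\frac{(3+e^{2\delta})m\pi^2}6\Big(1+\frac2{\delta^2}\Big)+(3+e^{2\delta})m\Big(1+\frac2{\delta^2\eta p^*}\Big)&&\text{for CTS},\\
&\lceil t_1\rceil+\frac{m\pi^2}3\Big(\frac2{\delta^2}+\frac32\Big)+2m\Big(1+\frac2{\delta^2\eta p^*}\Big)&&\text{for CUCB-}\kappa,\ \kappa>0.
\end{aligned}$$

### 5.2 Gap-independent Regret for CUCB-0 and CTS

**Theorem 4.** *If $f(x)=\gamma x^\omega$ with $\gamma>0$ and $\omega\in(0,1]$, then CUCB-0 and CTS satisfy*

$$\mathrm{Reg}(T)\le2\gamma\Big(\frac{3\ell}{p^*}\Big)^{\omega/2}\frac{T^{1-\omega/2}}{1-\omega/2}.$$

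This is the rate of Theorems 4 and 7 of [ST]. In both of those, the coefficient of $T^{1-\omega/2}/(1-\omega/2)$ exceeds $\gamma(8\pi m^2/p^*)^{\omega/2}$. Since $12\ell\le24m\le8\pi m^2$, Theorem 4 implies their bounds exactly when $\omega=1$, and up to a factor $2^{1-\omega}$ otherwise.

We do not claim to remove that factor. The derivation in [ST] uses $2f(x+y)\le f(2x)+f(2y)$, which goes the wrong way for strictly concave $f$. Repairing it by subadditivity introduces the same factor. This issue does not affect the bounded regret theorems.

## 6 Conclusion

When all ATPs are positive, the Chernoff exponential of each arm contracts in expectation in every epoch. This gives bounded regret for the greedy, UCB and Thompson sampling algorithms at once, without any estimate of how often an arm has been observed.

## 7 Appendix

### 7.1 Preliminaries

We use two textbook facts.

**Fact 1** (Hoeffding 1963). If $Y\in[0,1]$, then $\mathbb Ee^{\lambda(Y-\mathbb EY)}\le e^{\lambda^2/8}$ for all real $\lambda$.

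**Fact 2.** The $(s+1)$-th smallest of $N+1$ independent uniform variables on $[0,1]$ has law $\mathrm{Beta}(s+1,N-s+1)$.

The following reduction is the one used in [ST].

**Lemma 1.** *We have $\mathrm{Reg}(T)\le2\sum_{t=1}^T\mathbb Ef(\Delta_t)$. If $2f(\delta)\le\nabla_{\min}$, then also $\mathrm{Reg}(T)\le\nabla_{\max}\sum_{t=1}^T\Pr(\Delta_t\ge\delta)$.*

*Proof.* Condition on $\mathcal F_{t-1}$ and $\boldsymbol\theta^t$. With probability at least $\beta$ the oracle succeeds, and then

$$r_{\boldsymbol\mu}(S_t)\ge r_{\boldsymbol\theta^t}(S_t)-f(\Delta_t)\ge\alpha r_{\boldsymbol\theta^t}(S^*)-f(\Delta_t)\ge\alpha r^*-2f(\Delta_t).$$

Rewards are nonnegative, so the conditional regret of epoch $t$ is at most $2f(\Delta_t)$.

If $\Delta_t<\delta$, success gives an action with gap below $\nabla_{\min}$. Such an action is not bad, so the conditional regret is at most $0$. In all cases it is at most $\nabla_{\max}$. Take expectations and sum over $t$. ∎

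### 7.2 Proof of Theorem 1

Fix an arm, drop its index, and fix a sign $\sigma\in\{+1,-1\}$. With $\lambda:=4\delta/v$, define

$$Z_t:=\exp\Big(\lambda\sigma(s_t-\mu N_t)-\lambda\delta N_t+(v-1)\frac{\lambda^2N_t}{8}\Big),\qquad Z_0=1.$$

By a union bound over the $2m$ choices of arm and sign, it suffices to prove

$$\mathbb EZ_t\le e^{-t/L} \tag{2}$$

and

$$\Pr\big(\sigma(\theta^{t+1}-\mu)\ge\delta\mid\mathcal F_t\big)\le t^bZ_t. \tag{3}$$

*Proof of (2).* Condition on $\mathcal F_{t-1}$ and $S_t$. If the arm is not triggered, then $Z_t=Z_{t-1}$. Given that it is triggered, its state has mean $\mu$ by (1). Fact 1 then bounds the mean of $Z_t/Z_{t-1}$ by

$$e^{v\lambda^2/8-\lambda\delta}=e^{-2\delta^2/v}\le\frac{v}{v+2\delta^2}.$$

Triggering has probability at least $p^*$, so

$$\mathbb E[Z_t\mid\mathcal F_{t-1},S_t]\le\Big(1-\frac{2\delta^2p^*}{v+2\delta^2}\Big)Z_{t-1}=\Big(1-\frac1L\Big)Z_{t-1}.$$

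Iterating gives (2).

For (3), write $s=s_t$, $N=N_t$ and $\theta=\theta^{t+1}$. If $N=0$, the right side is at least $1$, so assume $N\ge1$.

*Proof of (3) for CUCB-$\kappa$.* We have $|N\theta-s|\le\kappa\sqrt{3N\ln t/2}$. Hence $\sigma(\theta-\mu)\ge\delta$ implies

$$0\le\lambda\sigma(s-\mu N)-\lambda\delta N+\lambda\kappa\sqrt{\tfrac32N\ln t}.$$

The last term vanishes if $\kappa=0$. Otherwise it is at most $\lambda^2N/8+3\kappa^2\ln t$, by the AM–GM inequality. In both cases $t^bZ_t\ge1$ on the event, which gives (3).

*Proof of (3) for CTS.* Let $\sigma=+1$. We may assume $\mu+\delta\le1$. Given $\mathcal F_t$, represent $\theta$ as in Fact 2. Let $Y\sim\mathrm{Binomial}(N,\mu+\delta)$ count how many of the first $N$ uniform variables lie below $\mu+\delta$. If $\theta\ge\mu+\delta$, then $Y\le s$. Markov's inequality and Fact 1 give

$$\Pr(Y\le s\mid\mathcal F_t)\le\mathbb E[e^{\lambda(s-Y)}\mid\mathcal F_t]\le e^{\lambda(s-(\mu+\delta)N)+\lambda^2N/8}=Z_t.$$

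For $\sigma=-1$, apply the same argument to $(1-\theta,\,N-s,\,1-\mu)$. ∎

### 7.3 Proof of Theorem 2

By Lemma 1, it suffices to show that for every $\delta>0$,

$$\sum_{t\ge1}\Pr(\Delta_t\ge\delta)\le B. \tag{4}$$

The first epoch contributes at most $1$. For the others, we use Theorem 1 and the following bound, valid for $C\ge1$ and $M>0$:

$$\sum_{t\ge1}\min\{1,Ce^{-t/M}\}\le\int_0^\infty\min\{1,Ce^{-x/M}\}\,dx=M(1+\ln C).$$

If $b=0$, take $C=2m$ and $M=L$.

If $b=3\kappa^2>0$, the function $t^be^{-t/(2L)}$ has maximum $(2bL/e)^b$, attained at $t=2bL$. So take $C=2m\max\{1,2bL/e\}^b$ and $M=2L$. In both cases $1+M(1+\ln C)=B$. ∎

### 7.4 Proof of Theorem 3

Only a comparison of constants remains. If $\delta>1$, Lemma 1 gives $\mathrm{Reg}(T)\le0$, so let $\delta\le1$.

We have $\ell\le2m$. The inequality $\ln x\le x/e$ at $x=\sqrt{2em}$ also gives $\ell^2\le8m/e$. By AM–GM, together with $1/2<4/e^2$ and $1+16/e<2+\pi^2/2$,

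$$1+\frac{2\ell}{p^*}\le1+\frac1{2(p^*)^2}+2\ell^2\le(1-\eta)t'+\frac{m\pi^2}2+2m.$$

For $\kappa>0$, the number $y:=6\kappa^2L=(1+\delta^2)\eta c_0$ is at most $2\eta c_0$. Hence $y\ln^+(y/e)\le y^2/e^2\le\eta t_1$.

Substituting these estimates into $B$ gives

$$B\le\begin{cases}t'+\frac{m\pi^2}2+\big(2m+\frac{m}{\delta^2p^*}\big)&\text{for CUCB-0},\\[2pt] t'+\frac{m\pi^2}2+\big(2m+\frac{2m}{\delta^2p^*}\big)&\text{for CTS},\\[2pt] t_1+\frac{m\pi^2}2+\big(2m+\frac{4m}{\delta^2p^*}\big)&\text{for CUCB-}\kappa,\ \kappa>0.\end{cases}$$

Since $\delta,\eta\le1$, each of the three terms in each line is at most the corresponding term in Theorem 3. ∎

### 7.5 Proof of Theorem 4

Put $A:=3\ell/p^*$. For $\delta\le1$ we have $1+\ell L\le A/\delta^2$, and for $\delta>1$ the event $\Delta_t\ge\delta$ is empty. So (4) gives $\sum_{t\le T}\Pr(\Delta_t\ge\delta)\le\min\{T,A/\delta^2\}$ for all $\delta>0$. By Lemma 1,

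$$\mathrm{Reg}(T)\le2\gamma\sum_{t=1}^T\mathbb E\Delta_t^\omega\le2\gamma\int_0^\infty\omega\delta^{\omega-1}\min\Big\{T,\frac A{\delta^2}\Big\}\,d\delta=\frac{2\gamma A^{\omega/2}T^{1-\omega/2}}{1-\omega/2},$$

where the integral is evaluated by splitting at $\delta=\sqrt{A/T}$. ∎

## References

Agrawal S, Goyal N (2012) Analysis of Thompson sampling for the multi-armed bandit problem. In: *Proc. COLT*, pp 39.1–39.26

Chen W, Wang Y, Yuan Y, Wang Q (2016) Combinatorial multi-armed bandit and its extension to probabilistically triggered arms. *J Mach Learn Res* 17(1):1746–1778

Combes R, Proutiere A (2014) Unimodal bandits: Regret lower bounds and optimal algorithms. In: *Proc. ICML*. arXiv:1405.5096

Degenne R, Garcelon E, Perchet V (2018) Bandits with side observations: Bounded vs. logarithmic regret. In: *Proc. UAI*. arXiv:1807.03558

Hoeffding W (1963) Probability inequalities for sums of bounded random variables. *J Amer Statist Assoc* 58(301):13–30

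Hüyük A, Tekin C (2020) Thompson sampling for combinatorial network optimization in unknown environments. *IEEE/ACM Trans Netw*. arXiv:1907.04201

Kaufmann E, Korda N, Munos R (2012) Thompson sampling: An asymptotically optimal finite-time analysis. In: *Proc. ALT*, pp 199–213

[ST] Sarıtaç AÖ, Tekin C (2017) Combinatorial multi-armed bandit with probabilistically triggered arms: A case with bounded regret. arXiv:1707.07443

Wang Q, Chen W (2017) Improving regret bounds for combinatorial semi-bandits with probabilistically triggered arms and its applications. In: *Proc. NIPS*. Full version, arXiv:1703.01610v5
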